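# How Low Can the Risk of Out-of-Sample Portfolio Performance Go?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lassance, Martín-Utrera, and Simaan trace a frontier between the mean and variance of out-of-sample utility by mixing two sample portfolios in fixed proportions. We ask how far arbitrary portfolio rules can move it when returns are iid Gaussian and the ratio of assets to observations converges in (0,1). A rule that knows the squared Sharpe ratio of the best zero-cost portfolio, and cuts exposure when its in-sample value is unexpectedly high, strictly lowers the asymptotic variance at every interior point. Under an explicit parameter condition, this rule has the lowest worst-case asymptotic variance among all rules with the same limiting mean in every market of the class. Under further conditions, a weaker bound covers rules with at least that mean. At the authors' calibration, no such rule lowers the worst-case asymptotic standard deviation of their robust portfolio's utility by 5%.

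*Keywords:* parameter uncertainty, shrinkage, information inequality.
*JEL Classification:* G11, C44

## 1 Introduction

How much of the uncertainty in an estimated portfolio's performance is unavoidable? Out-of-sample utility (OOSU) depends on the sample used to build the portfolio, so it has a variance as well as a mean. Lassance, Martín-Utrera, and Simaan (2022, 2024), hereafter LMS, compute this variance for fixed combinations of the sample mean-variance (SMV) and sample global-minimum-variance (SGMV) portfolios. Varying the combination gives their efficient frontier. That frontier concerns a one-parameter family, and leaves open whether covariance shrinkage, weight constraints, or any other method could do much better.

We make three contributions, all for iid Gaussian returns with $N$ assets, $T$ observations, and $N/T\to\rho\in(0,1)$.

First, we improve the frontier. Part of OOSU risk is correlated with the in-sample Sharpe ratio, which the investor observes and can offset. At every mean strictly between those of the SGMV portfolio and the best fixed combination, this hedge reduces the asymptotic variance by an explicit positive amount. Like the oracle intensities of LMS, the hedge uses the population squared Sharpe ratio $\psi^2$ of the best zero-cost portfolio.

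Second, and this is our main result, we show that nothing more can be gained when the parameters satisfy condition (6) below. Consider any rule whose mean converges to the prescribed level in all markets with the given $\psi^2$ and minimum variance. In some of those markets, its asymptotic variance is at least that of the hedged rule. The rule need not be smooth, linear, or invariant, and the covariance matrix is unknown. At the LMS calibration, the condition covers the efficient branch except for a short interval next to its least risky point.

Third, we consider rules whose mean may exceed the prescribed level in some markets. Under further explicit conditions, including $\psi^4\le\rho$, the bound survives with a computable loss. At the robust portfolio of LMS, hedging reduces the asymptotic OOSU standard deviation by 3.3%, and no rule with at least the same mean reduces its worst case by 5%. With larger $\psi^2$ the exact gain is much bigger, reaching 41% in Table 1.

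## 2 Literature review

Kan and Zhou (2007) and Kan, Wang, and Zhou (2022) maximize OOSU mean over combinations of sample portfolios. Bodnar, Okhrin, and Parolya (2023) study optimal shrinkage in high dimensions. LMS is the closest work, and we take the model, the risk measure, and the frontier from it.

Two papers give bounds for wider classes of rules. Pav (2014) bounds the expected out-of-sample Sharpe ratio through the Cramér–Rao inequality, under symmetry-type assumptions on the rule. Koumpis and Kalogerias (2021) study the tradeoff between the mean and the predictive variance of squared error under a given prior. Our bounds concern the sampling variance of utility in a fixed market.

Our proof adapts several classical ideas. Differentiating a Bayes average comes from the van Trees inequality (Gill and Levit, 1995). Averaging over triangular matrices is the Hunt–Stein method (Bondar and Milnes, 1981). Giri, Kiefer, and Stein (1963) follow this reduction with a prior that distributes the signal over ordered coordinates, as we do. A diffuse prior on regression coefficients is also standard (Mourtada, 2022). The new ingredients are an identity for the covariance between any rule's OOSU and a particular martingale, and the priors that make the resulting bound tight.

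## 3 Out-of-sample utility of portfolio rules

### 3.1 Theoretical assumptions

**Assumption 1.** *The investor observes $T$ iid returns from $\mathcal N_N(\mu,\Sigma)$, with $\Sigma$ positive definite, and $N/T\to\rho\in(0,1)$.*

The utility of weights $w$ with $w^\top\mathbf 1=1$ is $U(w)=w^\top\mu-\frac\gamma2w^\top\Sigma w$, where $\gamma>0$. Let $\mu_g$ and $\sigma_g^2$ be the mean and variance of the global-minimum-variance portfolio, and let $\psi^2=\mu^\top\Sigma^{-1}\mu-\mu_g^2/\sigma_g^2$.

Fix $\sigma_g^2>0$ and $\psi^2>0$. A sequence of markets is *admissible* if its minimum variance equals $\sigma_g^2$ and its values $\psi_T^2$ converge to $\psi^2$. The markets are otherwise unrestricted. A *rule* is a sequence of measurable, possibly randomized, maps from the sample to weights $\hat w$ summing to one. It may depend on $(\rho,\gamma,\sigma_g^2,\psi^2)$.

**Definition 1.** *A rule **attains** $(u,v)$ if, along every admissible sequence,*

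$$\mathbb E[U(\hat w)]-\mu_g\to u,\qquad \limsup T\,\mathbb V[U(\hat w)]\le v.$$

*It **guarantees** $(u,v)$ if this holds with the first requirement weakened to $\liminf(\mathbb E[U(\hat w)]-\mu_g)\ge u$.*

### 3.2 Fixed combinations

Let $\hat w(\kappa)$ put weight $\kappa$ on the SMV portfolio and $1-\kappa$ on the SGMV portfolio. Sample covariances use the divisor $T$. Set

$$D=1-\rho,\qquad Q=\frac{\psi^2+\rho}{D},\qquad W=\psi^4+2\psi^2+\rho,\qquad g=\gamma^2\sigma_g^2.$$

The plug-in estimate $\hat\psi^2$ converges to $Q$, and the intensity maximizing the limiting OOSU mean is $\kappa_E=D\psi^2/Q$. Throughout,

$$\kappa=t\kappa_E\ \text{ with }0<t<1,\qquad k=\kappa/D,\qquad k_E=\psi^2/Q.$$

Define

$$G(k)=\frac g{D^2}\big[D\psi^2-2k\psi^2+(1+\rho)k^2Q\big]+\frac{g^2\rho}{2D^3},$$

$$F(k,\tilde m)=\frac{k^2}D\Big[\psi^2+2\rho+2\rho kQ+\frac{1+\rho}2k^2Q^2\Big]-2\tilde mkQ(2+kQ)+\frac{2W}D\tilde m^2+G(k).$$

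LMS show that $\hat w(\kappa)$ attains

$$u(\kappa)=\frac1\gamma\Big(k\psi^2-\frac{k^2Q}2-\frac g{2D}\Big),\qquad v(\kappa)=\frac1{\gamma^2}F\Big(k,\,k-\frac{k^2}{2D}\Big).\tag{1}$$

We rederive this in the Appendix. (Proposition 1 of their 2022 version prints $4\psi^2+1$ in the coefficient $a_3$. The limit of their Proposition 3 gives $2\psi^2+1$, as does (1).)

## 4 A hedged shrinkage portfolio

The function $F(k,\cdot)$ is minimized at $m=DkQ(2+kQ)/(2W)$, with value

$$V(k)=\frac{k^2}D\Big[\psi^2+\frac{k^2Q^2}2-\frac{D\psi^4}{2W}(2+kQ)^2\Big]+G(k).\tag{2}$$

Write $v_\star(\kappa)=V(k)/\gamma^2$. All proofs are in the Appendix.

**Proposition 1.** *Let Assumption 1 hold and $0<t<1$. Define*

$$\hat\kappa=\kappa\big[1-H(\hat\psi^2-Q)\big],\qquad H=\frac DW\Big[1+\psi^2+\frac{t\rho}{2(1-t)Q}\Big],\tag{3}$$

*with $\hat\kappa$ truncated to $[0,1]$. Then $\hat w(\hat\kappa)$ attains $(u(\kappa),v_\star(\kappa))$, and*

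$$v(\kappa)-v_\star(\kappa)=\frac{2k^2\psi^4}{\gamma^2DW}\Big[(1-t)(1+\psi^2)+\frac{t\rho}{2Q}\Big]^2>0.\tag{4}$$

For a given $\psi^2$, a high $\hat\psi^2$ signals a sample in which $\hat w(\kappa)$ performs unusually well. Because $\kappa<\kappa_E$, utility still increases with exposure. Rule (3) therefore moves utility from favorable samples to unfavorable ones.

The rule is an oracle benchmark, since estimating $Q$ by $\hat\psi^2$ would cancel the hedge. Its gain can be arbitrarily large. As $\psi^2\to\infty$, (2) and (4) give $v_\star/v\to\rho t^2/(\rho t^2+4(1-t)^2)$.

## 5 Lower bounds on out-of-sample utility risk

### 5.1 Rules with a given mean

The bounds use the constants

$$\Lambda=\frac{V'(k)}{2(1-t)\psi^2},\qquad c_0=k(1+kQ)+\frac gD,\qquad \ell=\frac\Lambda{c_0},\qquad \varpi=\sqrt{\psi^2-\psi^4/Q},$$

$$B_0=\frac k{2DQ}\Big[kQ-\frac{D\psi^4}W(2+kQ)\Big],\qquad B=B_0+\frac\Lambda{2Q}.\tag{5}$$

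The inequality $\Lambda>0$ says that the hedged frontier slopes upward at $\kappa$.

**Proposition 2.** *Let Assumption 1 hold, $0<t<1$, and*

$$\Lambda>0,\qquad 2\Lambda B\ge k^2\ell^2\varpi^2.\tag{6}$$

*Then some rule attains $(u(\kappa),v)$ if and only if $v\ge v_\star(\kappa)$.*

**Corollary 1.** *Condition (6) holds if $V'(k)>0$, $\rho\psi^2(1+\psi^2)\le1-\rho$, and $t\ge2D\psi^2/(2\psi^2+\rho+\rho\psi^4)$.*

The lower bound is a worst case over admissible markets. A rule exploiting known structure in $\Sigma$ can do better on a smaller class.

### 5.2 Rules with at least a given mean

Put $\omega=k/m$. For $0\le q\le Q$, define

$$d(q)=\frac{1+\omega q+\omega kq^2/2}{(1+q)^2},\qquad \Psi(q)=\ell\big[(1+q)d(q)-1\big]+q-(1+kq)\frac{1-d(q)}{d(q)},$$

and let $\nu\ge0$ satisfy $\nu^2=\int_0^Q\Psi'(q)^2\,\mathrm dq-\Psi(Q)^2/Q$.

**Proposition 3.** *Let Assumption 1 hold, $0<t<1$, $\psi^4\le\rho$, $\Lambda>0$, and $2\Lambda B>k^2(\nu+\ell\varpi)^2$. If a rule guarantees $(u(\kappa),v)$, then*

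$$\sqrt v\ge(1-\delta)\sqrt{v_\star(\kappa)},\qquad \delta=\frac{c_0^2\nu^2B}{V(k)\,[2\Lambda B-k^2(\nu+\ell\varpi)^2]}.\tag{7}$$

Both lower bounds apply the Cauchy–Schwarz inequality to OOSU and a variable that has mean zero in every market. Under suitable priors, their covariance depends on the rule through only two scalars. This reduces the optimization over all rules to a quadratic inequality in two variables.

## 6 Performance analysis

LMS calibrate $N=25$, $T=120$, $\gamma=3$, $\sigma_g=0.0437$, and $\psi^2=0.0625$. Their robust portfolio has $t\approx0.6$. At these values $V$ is minimized near $t=0.14$, and (6) holds for $0.15\le t<1$.

**Table 1: Largest reduction in OOSU standard deviation at a given mean**

| | $t=0.4$ | $t=0.6$ | $t=0.8$ |
|---|---|---|---|
| $\psi^2=0.0625$ | 2.8% | 3.3% | 2.6% |
| $\psi^2=0.25$ | 18.8% | 15.4% | 8.2% |
| $\psi^2=1$ | 41.3% | 31.6% | 13.8% |

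*Notes.* Entries evaluate the asymptotic quantity $1-\sqrt{v_\star/v}$ at $\rho=25/120$, $\gamma=3$, and $\sigma_g=0.0437$. Condition (6) holds in every cell.

For $\psi^2=0.0625$ and $t=0.6$, we have $V\approx0.00185$, $\Lambda\approx0.228$, $c_0\approx0.135$, $B\approx0.337$, and $\nu\approx0.026$. Hence $\delta\approx0.015$. Even when the mean may be higher, the largest possible reduction lies between 3.3% and 5%.

## 7 Conclusion

In high-dimensional Gaussian markets and under condition (6), two sample portfolios suffice to minimize worst-case asymptotic OOSU risk at a given mean. Their proportions must respond to the in-sample Sharpe ratio. Fixed proportions lose little at the LMS calibration, but lose much more when $\psi^2$ is large. We do not determine the exact frontier when (6) fails, or for rules whose limiting mean varies across markets.

# Appendix

Section A.1 introduces coordinates. Sections A.2 and A.3 prove the covariance identity for a restricted class of rules, and Section A.4 removes the restriction. Section A.5 proves the results in the text.

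## A.1 Coordinates and standard estimates

Let $n=N-1$ and $\tilde r=(r_i-r_N)_{i\le n}$. Markets with minimum variance $\sigma_g^2$ are parametrized by $(\theta,L,\beta,\mu_g)$ through

$$\tilde r=Lz,\qquad r_N=\mu_g+\beta^\top\tilde r+\sigma_gz_0.$$

Here $L$ is lower triangular with positive diagonal, $z\sim\mathcal N(\theta,I_n)$ and $z_0\sim\mathcal N(0,1)$ are independent, and $\psi_T^2=|\theta|^2$.

Let $X$ and $\Gamma\Gamma^\top$ be the sample mean and covariance of $z$, with $\Gamma$ the lower Cholesky factor. The entries of $\sqrt T\,\Gamma$ are independent of each other and of $X$. They are standard normal below the diagonal and $\chi_{T-i}$ on it. The investor observes $x=\Gamma^{-1}X$, $\hat L=L\Gamma$, and the least-squares estimates $(\hat\beta,\hat\mu_g)$.

Let $\Gamma_j$ be the leading $j\times j$ block of $\Gamma$. Padding with zeros, put

$$P_j=(\Gamma_j\Gamma_j^\top)^{-1},\qquad w_j=P_jX,\qquad q_j=X^\top P_jX=\sum_{i\le j}x_i^2.$$

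The positions of any rule in $\tilde r$ can be written as $-\hat\beta+\gamma^{-1}\hat L^{-\top}f$ for an observable vector $f$. With $y=\Gamma^{-\top}f$ and $\eta=\gamma L^\top(\beta-\hat\beta)$,

$$\mathcal U:=\gamma(U-\mu_g)+\frac g2=\mathcal U_0+\eta^\top(\theta-y)-\frac{|\eta|^2}2,\qquad \mathcal U_0=\theta^\top y-\frac{|y|^2}2.\tag{A1}$$

The vector $\eta$ depends only on the sample of $(z,z_0)$. Given the sample of $z$, it is $\mathcal N(0,gP_n/T)$. The rule $\hat w(\kappa)$ has $y=\kappa w_n$, and $\hat\psi^2=q_n$.

Write $O_*(\epsilon_T)$ for a variable whose $L^r$ norm is $O(\epsilon_T)$ for each fixed $r$, uniformly in any indices. Write $o_*$ for $O_*(T^{-c})$ with some $c>0$. A maximum of $n$ such variables is again $o_*$. A random $o(1)$ tends to zero in every $L^r$.

Let $|\theta|$ be bounded, and put

$$s=j/T,\quad d=1-s,\quad\Theta=\sum_{i\le j}\theta_i^2,\quad a=\Theta/d,\quad q=(\Theta+s)/d.$$

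Up to errors $O_*(T^{-1/2})$,

$$\begin{gathered}\Gamma_{jj}^2=d,\quad q_j=q,\quad \theta^\top w_j=\theta^\top P_j\theta=a,\quad |w_j|^2=q/d^2,\quad\theta^\top P_jw_j=a/d^2,\\ w_j^\top P_jw_j=q(1+s)/d^4,\quad \operatorname{tr}P_j/T=s/d,\quad\operatorname{tr}P_j^2/T=s/d^3.\end{gathered}\tag{A2}$$

The means follow from the inverse Wishart moments: on the first $j$ coordinates, $\mathbb EP_j$, $\mathbb EP_j^2$, and $\mathbb EP_j^3$ equal $d^{-1}$, $d^{-3}$, and $(1+s)d^{-5}$ times the identity, up to $O(1/T)$. The fluctuations follow from the Gaussian Poincaré inequality $\|\phi-\mathbb E\phi\|_r\le C_r\|\nabla\phi\|_r$, together with the standard bounds $\|\Gamma\|,\|\Gamma^{-1}\|=O_*(1)$. The same inequality gives $\mathbb V[\operatorname{tr}P_n]=O(1)$.

## A.2 Priors and reduced rules

A *profile* is a smooth function $\Theta(s)$ on a neighborhood of $[0,\rho]$ with $\Theta(0)=0$, $\Theta(\rho)=\psi^2$, and $p=\Theta'>0$. Its prior makes the $\theta_i$ independent $\mathcal N(0,p_i/T)$, where $p_i=p(i/T)$. Under this prior, (A2) holds with $\Theta=\Theta(s)$.

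From now on $d$, $a$, $q$, and $h=p/(p+1+q)$ are functions of $s$. In a formula indexed by $i$, they are evaluated at $i/T$. They satisfy

$$1+q-a=\frac1d,\qquad q'=\frac{p+1+q}d=\frac{1+q}{d(1-h)},\qquad a'=\frac{p+a}d.\tag{A3}$$

A rule is *reduced* if $f$ depends only on $x$ and an independent random seed, and $|f|$ is bounded by a constant. Sections A.2 and A.3 concern reduced rules. All estimates are uniform over compact smooth families of profiles.

**Adding one coordinate.** Fix $i$ and abbreviate $P=P_{i-1}$ and $w=w_{i-1}$. Let $e_i$ be the $i$th unit vector, and define

$$\alpha_i=\Gamma_{ii}x_i,\qquad b_i=-\Gamma_{i-1}^{-\top}\Gamma_{i,<i}^\top,\qquad\varepsilon_i=\alpha_i-\theta_i,\qquad\zeta_i=b_i-\frac{w\varepsilon_i}{1+q_{i-1}}.$$

Block inversion gives $\alpha_i=X_i+b_i^\top X$ and

$$P_i=P+\frac{(e_i+b_i)(e_i+b_i)^\top}{\Gamma_{ii}^2},\qquad w_i=w+\frac{(e_i+b_i)\alpha_i}{\Gamma_{ii}^2}.\tag{A4}$$

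Given $\theta$ and the data on the first $i-1$ coordinates, $b_i\sim\mathcal N(0,P/T)$. Hence $\varepsilon_i$ and $\zeta_i$ are conditionally independent, with laws

$$\varepsilon_i\sim\mathcal N\Big(0,\frac{1+q_{i-1}}T\Big),\qquad\zeta_i\sim\mathcal N\Big(0,\frac1T\Big[P-\frac{ww^\top}{1+q_{i-1}}\Big]\Big).\tag{A5}$$

**The posterior.** Let $\mathcal H$ be generated by $x$, the seed, and the diagonal of $\Gamma$. Call $(\theta_i,\Gamma_{i,<i})$ *row $i$*. Given $\mathcal H$, the rows have density proportional to

$$\prod_i\exp\Big\{-\frac T2\Big[|\Gamma_{i,<i}|^2+(\alpha_i+\Gamma_{i,<i}x_{<i}-\theta_i)^2+\frac{\theta_i^2}{p_i}\Big]\Big\}.$$

They are therefore independent Gaussian vectors whose covariance matrices have norm $O(1/T)$.

Let $\mathbb E_i$ integrate over row $i$ alone, and put $h_i=p_i/(p_i+1+q_{i-1})$. Under $\mathbb E_i$, we have $\theta_i\sim\mathcal N(h_i\alpha_i,h_i(1+q_{i-1})/T)$, while $\zeta_i$ is independent of $\theta_i$ and keeps its law (A5). Set $\delta_i=\alpha_i^2-(p_i+1+q_{i-1})/T$ and $\bar w=(1-h_i)w/(1+q_{i-1})$. Then

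$$\mathbb E_ib_i=\alpha_i\bar w,\quad \mathbb E_i[\alpha_ib_i]=\frac wT+\delta_i\bar w,\quad\mathbb E_i[\theta_ib_i]=h_i\delta_i\bar w,\quad\mathbb E_i[b_ib_i^\top]=\frac PT+\delta_i\bar w\bar w^\top.\tag{A6}$$

Solving $\Gamma^\top y=f$ from the last coordinate upward shows that

$$y_{\le i}=y^\circ+y_i(e_i+b_i),\tag{A7}$$

where $y^\circ$ is supported on the first $i-1$ coordinates. Neither $y^\circ$ nor $y_i,\dots,y_n$ involves row $i$.

Define $\xi_j=\theta-kdw_j$ and

$$c_i=\frac{y_i\alpha_i}d,\qquad C_j=d\,y^\top w_j,\qquad K_j=d\,y^\top P_j\xi_j+k\,y^\top w_j.$$

For a smooth function $\Psi(s)$ with $\Psi(0)=0$, let $I_j(\Psi)=\sum_{i=1}^jc_i\Psi'/q'$. Since $|y|=O_*(1)$ and $\alpha_i=O_*(T^{-1/2})$, we have $\sum_{i=1}^n|c_i|=O_*(1)$ and $\sum_{i=1}^nc_i^2=o_*$.

**Lemma A.1.** *Up to errors $o_*$,*

$$\sum_{i\le j}\theta_iy_i=I_j(\Theta),\qquad C_j=I_j(q),\qquad K_j=I_j(a-kqs/d).$$

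*Proof.* Let $\nabla$ now denote the increment at step $i$. By (A4),

$$\begin{aligned}\Gamma_{ii}^2\nabla(y^\top w)&=\alpha_i\,y^\top(e_i+b_i),\\ \Gamma_{ii}^2\nabla(y^\top P\theta)&=y^\top(e_i+b_i)\,(\theta_i+b_i^\top\theta),\\ \Gamma_{ii}^2\nabla(y^\top Pw)&=\alpha_i\,y^\top Pb_i+y^\top(e_i+b_i)\,b_i^\top w+(1+|b_i|^2)\nabla(y^\top w).\end{aligned}$$

By (A7),

$$y^\top(e_i+b_i)=y_i(1+|b_i|^2)+b_i^\top y^\circ,\qquad y^\top Pb_i=y_i\,b_i^\top Pb_i+b_i^\top Py^\circ.$$

The terms involving $y^\circ$ are $O_*(T^{-1/2})$ by the posterior law of $b_i$. To the same accuracy, $1+|b_i|^2=1/d$ and $b_i^\top Pb_i=s/d^3$. Each increment therefore has size $|y_i|O_*(T^{-1/2})+O_*(1/T)$, so the three processes have total variation $O_*(1)$.

Call a sequence *negligible* if its partial sums are $o_*$, and write $\simeq$ for equality up to a negligible sequence. The sequences $y_iO_*(1/T)$, $y_i^2O_*(T^{-1/2})$, and $O_*(T^{-3/2})$ are negligible.

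Under the prior, the $\delta_i$ are martingale differences of size $O_*(1/T)$, so their partial sums are $o_*$. By summation by parts, $\delta_i$ times a smooth function of $s$ times any of the three processes is negligible. Thus the $\delta_i$ terms of (A6) drop out, and (A2) gives

$$\begin{aligned}\mathbb E_i[\theta_iy_i]&\simeq hd\,c_i,\\ \mathbb E_i\nabla(y^\top w)&\simeq\frac{c_i}d+\frac{y^\top w}{Td},\\ \mathbb E_i\nabla(y^\top P\theta)&\simeq\frac{c_i}d\Big[h+\frac{(1-h)a}{1+q}\Big]+\frac{y^\top P\theta}{Td},\\ \mathbb E_i\nabla(y^\top Pw)&\simeq\frac{c_i}{d^3}\Big[s+\frac{(1-h)q}{1+q}\Big]+\frac{2y^\top Pw}{Td}+\frac{\mathbb E_i\nabla(y^\top w)}{d^2}.\end{aligned}$$

Now use $\nabla d=-1/T$ and (A3). The four processes

$$\sum_{i\le j}\theta_iy_i,\qquad d\,y^\top w_j,\qquad d\,y^\top P_j\theta,\qquad d^2y^\top P_jw_j-y^\top w_j$$

have $\mathbb E_i$-increments $\simeq c_i\Psi'/q'$, for $\Psi=\Theta$, $q$, $a$, and $qs/d$, respectively. So each differs from its $I_j(\Psi)$ by a variable whose mean given $\mathcal H$ is $o_*$.

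Given $\mathcal H$, this variable is a polynomial in the rows. Its gradient is bounded by a fixed polynomial in $\|\Gamma\|$, $\|\Gamma^{-1}\|$, $|\theta|$, $|x|$, and $|f|$. The conditional Poincaré inequality shows that it is within $O_*(T^{-1/2})$ of its conditional mean. Finally, $K_j$ is the third process minus $k$ times the fourth. ∎

Put $C=C_n$, $K=K_n$, and $y_\perp=y-(C/Q)Dw_n$. By (A2), $y_\perp^\top w_n=o(1)$ and $|y|^2=C^2/Q+|y_\perp|^2+o(1)$.

**Lemma A.2.** *Let $\nu_\Psi^2=\int_0^\rho(\Psi')^2/q'\,\mathrm ds-\Psi(\rho)^2/Q$. Then*

$$|I_n(\Psi)-\Psi(\rho)C/Q|\le\nu_\Psi|y_\perp|+o(1).$$

*Proof.* Let $j\le l$. By (A4), (A5), and $\mathbb E\Gamma_{ii}^{-2}=T/(T-i-2)$, the first $j$ coordinates of $w_l$ have mean $w_j(T-j-2)/(T-l-2)$ given $\theta$ and the data on the first $j$ coordinates. With $\tilde w_j=(1-j/T)w_j$, the Poincaré inequality and (A2) then give

$$\tilde w_j^\top\tilde w_l=q(j/T)+o_*.$$

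Let $\phi=\Psi'/q'-\Psi(\rho)/Q$ and $Y=\sum_i\phi(i/T)(\tilde w_i-\tilde w_{i-1})$. Summation by parts writes $Y$ as a combination of the $\tilde w_i$ whose coefficients have bounded absolute sum. Therefore, up to $o(1)$,

$$y^\top Y=I_n(\Psi)-\frac{\Psi(\rho)C}Q,\qquad |Y|^2=\int_0^\rho\phi^2q'\,\mathrm ds=\nu_\Psi^2,\qquad Y^\top\tilde w_n=\int_0^\rho\phi q'\,\mathrm ds=0.$$

Apply the Cauchy–Schwarz inequality to $y_\perp^\top Y$. ∎

## A.3 A covariance identity

With $q=(\Theta+s)/d$, define

$$\Upsilon(s,\Theta)=2m\Big[\frac{(1+\Theta)^2}d-1\Big]-2kq-k^2q^2.$$

We have $\Upsilon(0,0)=0$, and the choice of $m$ gives $\Upsilon(\rho,\psi^2)=0$. Put $\chi=(1+kq)/(d(1+q))$. By (A3),

$$\dot p:=\frac{\mathrm d}{\mathrm ds}\Upsilon(s,\Theta(s))=2(1+q)(p+1+q)\,[m(1+h)-k\chi].$$

Let $\lambda_i=\dot p(i/T)/(2p_i^2)$, and define $\chi_i$ by

$$k\chi_i=m(1+h_i)-\frac{\lambda_ih_i^2}{1-h_i}.$$

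Then $\chi_i=\chi+O_*(T^{-1/2})$. Set

$$S_i=k\alpha_i\zeta_i^\top\xi_{i-1}+(2m-k\chi_i)\theta_i\varepsilon_i+(m-k\chi_i)\Big(\varepsilon_i^2-\frac{1+q_{i-1}}T\Big),$$

$$S_g=\eta^\top\xi_n-\frac12\Big(|\eta|^2-\frac{g\operatorname{tr}P_n}T\Big),\qquad \mathcal S=S_g+\sum_iS_i,\qquad\Pi=\sum_i\lambda_i\Big(\theta_i^2-\frac{p_i}T\Big).$$

By (A5), $S_1,\dots,S_n,S_g$ are martingale differences given $\theta$. Thus $\mathcal S$ has mean zero in every market, and it is $O_*(T^{-1/2})$ under the prior.

**Lemma A.3.** *We have $T\,\mathbb E\mathcal S^2\to V(k)$. For every reduced rule,*

$$T\,\mathbb E[\mathcal U\mathcal S]=T\,\mathbb E[\mathcal U\Pi]+\mathbb E\Phi(C,K)+o(1),$$

*where*

$$\Phi(C,K)=-kK(1+C)+(k-m)(2C+C^2)+\frac{k^2C^2}2+\frac g{D^2}\big[(D-k)\psi^2-DK+kC\big]+\frac{g^2\rho}{2D^3}.$$

*Proof.* Write $\xi=\xi_{i-1}$. By (A2), (A3), and the definitions, up to $o_*$,

$$\begin{gathered}w^\top\xi=a-kq/d=(1-\chi)(1+q),\qquad\xi^\top P\xi=a-2ka/d+k^2q(1+s)/d^2,\\(\theta-y)^\top w=1+q-\frac{1+C_{i-1}}d,\qquad(\theta-y)^\top P\xi=a-\frac{ka}d-\frac{K_{i-1}}d+\frac{kC_{i-1}}{d^2}.\end{gathered}\tag{A8}$$

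*The variance.* By (A5) and (A8), $T^2\mathbb ES_i^2$ equals, up to $o(1)$,

$$k^2(p+1+q)\big[\xi^\top P\xi-(1-\chi)^2(1+q)\big]+(2m-k\chi)^2p(1+q)+2(m-k\chi)^2(1+q)^2,$$

with $\xi^\top P\xi$ replaced by its value in (A8). Collecting powers of $m$ turns this into

$$k^2q'\Big[1+\frac{2ks+k^2q(1+s)}d\Big]+\frac{k^2(1+kq)^2}{d^2}-4mk(1+kq)q'+2m^2(1+q)(2p+1+q).$$

This is the derivative in $s$ of

$$k^2\Big(q+\frac sd\Big)+\frac{2k^3qs}d+\frac{k^4q^2(1+s)}{2d}-2mkq(2+kq)+2m^2\Big[\frac{(1+\Theta)^2}d-1\Big],$$

which vanishes at $0$ and equals $V(k)-G(k)$ at $\rho$. The first claim follows because

$$T\,\mathbb ES_g^2=g\,\mathbb E[\xi_n^\top P_n\xi_n]+\frac{g^2}{2T}\mathbb E\operatorname{tr}P_n^2\to G(k).$$

*The covariance.* Let $R_i=S_i-\lambda_i(\theta_i^2-p_i/T)$. The posterior moments give

$$\mathbb E_iS_i=(1-h_i)[m(1+h_i)-k\chi_i]\delta_i,\qquad\mathbb E_i[\theta_i^2-p_i/T]=h_i^2\delta_i.$$

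The definition of $\chi_i$ therefore makes $\mathbb E_iR_i=0$ exactly. With $\tilde\theta_i=\theta_i-h_i\alpha_i$, expansion gives

$$R_i=k\alpha_i\zeta_i^\top\xi+\frac{k\chi_i(2-h_i)-2m}{h_i}\,\alpha_i\tilde\theta_i-(m+\lambda_i)(\tilde\theta_i^2-\mathbb E_i\tilde\theta_i^2).$$

By (A7), the part of $\mathcal U_0$ that involves row $i$ is

$$y_i\theta_i+y_ib_i^\top(\theta-y^\circ)-y_i^2|b_i|^2/2.$$

The last term contributes $y_i^2O_*(T^{-1/2})$ to $T\,\mathbb E_i[\mathcal U_0R_i]$, which is negligible. The other two are affine in $(\tilde\theta_i,\zeta_i)$. Replacing $y^\circ$ by $y$ after taking expectations also has a negligible effect. Hence

$$T\,\mathbb E_i[\mathcal U_0R_i]\simeq d\,c_i\Big\{k(\theta-y)^\top\Big[P-\frac{ww^\top}{1+q}\Big]\xi+[k\chi(2-h)-2m]\big[1+q-(\theta-y)^\top w\big]\Big\}.$$

Put $\varphi=(a-kqs/d)'/q'=1-ks/d-\chi(1-h)$. Substituting (A8) turns the right side, up to a negligible sequence, into

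$$c_i\big\{-kK_{i-1}+k^2C_{i-1}+(1+C_{i-1})(2k-2m-k\varphi)\big\}.$$

This is $c_i(\partial_C\Phi_0+\varphi\,\partial_K\Phi_0)$ at $(C_{i-1},K_{i-1})$, where $\Phi_0$ consists of the first three terms of $\Phi$. By Lemma A.1, $(C_j,K_j)$ is uniformly within $o_*$ of the path with increments $(c_i,\varphi c_i)$. Since $\Phi_0$ is quadratic and $\sum c_i^2=o_*$, the sum over $i$ telescopes:

$$T\,\mathbb E\Big[\mathcal U_0\sum_iR_i\Big]=\mathbb E\Phi_0(C,K)+o(1).$$

It remains to include $\eta$. Averaging $\mathcal U-\mathcal U_0$ over $\eta$ gives $-g\operatorname{tr}P_n/(2T)$, whose covariance with $\sum R_i$ is $O(T^{-3/2})$. Also,

$$T\,\mathbb E[\mathcal US_g]=g\,\mathbb E[(\theta-y)^\top P_n\xi_n]+\frac{g^2}{2T}\mathbb E\operatorname{tr}P_n^2.$$

By (A2) and (A8), this supplies the remaining terms of $\Phi$. ∎

**Lemma A.4.** *Suppose $\Lambda>0$. Let $\Delta=C-kQ$, and let $\nu=\nu_\Psi$ for $\Psi=\ell\Theta+a-kqs/d$. Then*

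$$\begin{aligned}\Phi(C,K)\ge{}&V(k)+\Lambda\Big(\mathcal U_0-k\psi^2+\frac{k^2Q}2\Big)\\&+B\Delta^2-k(\nu+\ell\varpi)|\Delta||y_\perp|+\frac\Lambda2|y_\perp|^2-c_0\nu|y_\perp|+o(1).\end{aligned}\tag{A9}$$

*Proof.* Put $K_\perp=K-(k_E-k\rho)C/D$ and $A_\perp=\theta^\top y_\perp$. On the line $K_\perp=0$, $\Phi$ is a quadratic in $C$. Its leading coefficient is

$$k-m+k^2/2-k(k_E-k\rho)/D=B_0,$$

where we used $D^2Q^2=\rho W+D\psi^4$. At $C=kQ$ its value is $V(k)$, and its derivative is

$$k+\frac{k\rho}{DQ}+\frac{3k^2\rho+k^3Q(1+\rho)}D-2m(1+kQ)+\frac{g[(1+\rho)k-k_E]}{D^2}=\frac{\partial_kF(k,m)}{2Q}.$$

Because $m$ minimizes $F(k,\cdot)$, this derivative equals $V'(k)/(2Q)=\Lambda(k_E-k)$. Hence

$$\Phi=V(k)+\Lambda(k_E-k)\Delta+B_0\Delta^2-(c_0+k\Delta)K_\perp.$$

The decomposition of $y$ gives

$$\mathcal U_0-k\psi^2+\frac{k^2Q}2=(k_E-k)\Delta-\frac{\Delta^2}{2Q}+A_\perp-\frac{|y_\perp|^2}2+o(1).$$

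Subtracting $\Lambda$ times the second expression from $\Phi-V(k)$ leaves

$$B\Delta^2+\frac\Lambda2|y_\perp|^2-k\Delta K_\perp-c_0(K_\perp+\ell A_\perp)+o(1).$$

Lemmas A.1 and A.2 give $|K_\perp+\ell A_\perp|\le\nu|y_\perp|+o(1)$. Since $|\theta-k_EDw_n|=\varpi+o(1)$, we also have $|A_\perp|\le\varpi|y_\perp|+o(1)$. Thus $|K_\perp|\le(\nu+\ell\varpi)|y_\perp|+o(1)$, and (A9) follows. ∎

## A.4 From arbitrary rules to reduced rules

**Lemma A.5.** *Let $\Theta_\tau$, $0\le\tau\le\tau_0$, be a smooth family of profiles, and suppose that a rule guarantees $(u,v)$ with $v<\infty$. There is a reduced rule, not depending on $\tau$, such that uniformly in $\tau$,*

$$T\,\mathbb E_\tau[\mathcal U\mathcal S]\le\gamma\sqrt{vV(k)}+o(1),\qquad\mathbb E_\tau\,\mathcal U\ge\gamma u+g/2-o(1).$$

*If the original rule attains $(u,v)$, then $\mathbb E_\tau\,\mathcal U\to\gamma u+g/2$ uniformly.*

*Proof.* Draw $(L,\beta,\mu_g)$ from any distribution, independently of $\theta$ and of the sample of $(z,z_0)$. Choose a band around $\psi^2$, of width tending to zero, that contains $|\theta|^2$ except with probability $O(T^{-r})$ for every $r$.

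The limits in Definition 1 are uniform over markets in this band, since otherwise some admissible sequence would violate them. As $\mathcal S$ is centered in each market, the Cauchy–Schwarz inequality and the first part of Lemma A.3 give the stated bounds for the original rule, with expectations restricted to the band.

*Truncation.* We have

$$\mathcal U\le|\theta||y+\eta|-\tfrac12|y+\eta|^2,\qquad|y+\eta|\ge|f|/\|\Gamma\|-|\eta|.$$

Outside an event of probability $O(1/T)$, both $\|\Gamma\|$ and $|\eta|$ are bounded by a constant. Chebyshev's inequality therefore gives a constant $M$ such that $\Omega=\{|f|>M\}$ has probability $O(1/T)$, uniformly in the band.

Replace $f$ by zero on $\Omega$, and call the resulting utility $\tilde{\mathcal U}=O_*(1)$. Let $\bar{\mathcal U}$ be the original mean in the given market, which is bounded in the band. There, Hölder's inequality gives

$$\mathbb E|(\mathcal U-\tilde{\mathcal U})\mathcal S|\le\|\mathcal U-\bar{\mathcal U}\|_2\|\mathcal S\|_4\,\mathbb P(\Omega)^{1/4}+\|(\bar{\mathcal U}-\tilde{\mathcal U})\mathcal S\|_4\,\mathbb P(\Omega)^{3/4}=O(T^{-5/4}).$$

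Similarly, the mean changes by $o(1)$. For the truncated rule, the complement of the band contributes $o(1/T)$ to both expectations. The stated bounds thus hold for a rule with $|f|\le M$, whatever the distribution of $(L,\beta,\mu_g)$.

*Averaging.* Fix a large $T$. By sufficiency, $f$ may be taken to be a randomized function of $(x,\hat L,\hat\beta,\hat\mu_g)$. The residual sum of squares of $r_N$ is independent of these statistics and has a known law, so it is part of the seed.

The group of lower triangular matrices with positive diagonal is solvable, hence amenable. It therefore carries a sequence of probability laws for $L$ along which the total variation distance between $L\Gamma$ and $L$ tends to zero for each fixed $\Gamma$ (Bondar and Milnes, 1981).

Draw $L$ from such a law, and draw $(\beta,\mu_g)$ independently from $\mathcal N(0,R^2I)$. Given $L$ and the sample of $(z,z_0)$, the pair $(\hat\beta,\hat\mu_g)$ is a fixed translate of $(\beta,\mu_g)$. Let $R\to\infty$ and then move along the sequence of laws. Given $\theta$ and the sample of $(z,z_0)$, the total variation distance between $(\hat L,\hat\beta,\hat\mu_g)$ and $(L,\beta,\mu_g)$ tends to zero.

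Now feed the rule an independent copy of $(L,\beta,\mu_g)$ in place of $(\hat L,\hat\beta,\hat\mu_g)$. The result is a reduced rule. For fixed $T$, the prior densities are dominated by a multiple of one Gaussian density. Because $|f|\le M$, both $\mathcal U$ and $\mathcal U\mathcal S$ have integrable envelopes that do not depend on $f$ or $\tau$. By dominated convergence, the change in both expectations can be made smaller than $T^{-2}$, uniformly in $\tau$. ∎

## A.5 Proofs of all results

### Proof of Proposition 1

The partitioned Wishart distribution (Muirhead, 1982, Theorem 3.2.10) gives $w_n=(X+|X|Y)/J$. Here $TJ\sim\chi^2_{T-n}$, the vector $Y$ is spherically distributed in $X^\perp$, and $|Y|^2\sim\chi^2_{n-1}/\chi^2_{T-n+1}$. The variables $X$, $J$, and $|Y|$ are independent. Kan, Wang, and Zhou (2022) use a representation of this type. Set

$$\begin{aligned}Z_1&=D(\theta^\top w_n-q_n)=D(\theta^\top X-|X|^2+|X|\theta^\top Y)/J,\\ Z_2&=D^2|w_n|^2-q_n=q_n\big[D^2(1+|Y|^2)/J-1\big],\\ Z_3&=Dq_n=D|X|^2/J.\end{aligned}$$

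These converge to $(-\rho,0,DQ)$ along every admissible sequence. By the delta method, $T$ times their covariance matrix converges to

$$\begin{pmatrix}(\psi^2+2\rho)/D&-2\rho Q/D&-2Q\\-2\rho Q/D&2(1+\rho)Q^2/D&2Q^2\\-2Q&2Q^2&2W/D\end{pmatrix}.$$

The bounds (A2) supply the uniform integrability needed here and below.

Let $\hat k=\hat\kappa/D$ be a bounded Lipschitz function of $Z_3$ that is smooth near $DQ$, with value $k$ and slope $k'$ there. Then

$$\mathcal U_0=\hat k(Z_1+Z_3)-\tfrac12\hat k^2(Z_2+Z_3/D).$$

Its mean tends to $k\psi^2-k^2Q/2$. Its linearization is $kZ_1-k^2Z_2/2+\tilde mZ_3$, where

$$\tilde m=k-\frac{k^2}{2D}+(1-t)\psi^2k'.$$

Given the sample of $z$, the $\eta$ terms in (A1) have mean $-g\operatorname{tr}P_n/(2T)$, which has variance $O(T^{-2})$. Their expected conditional variance is $G(k)/T+o(1/T)$. Consequently, the rule attains $(u(\kappa),F(k,\tilde m)/\gamma^2)$. Taking $k'=0$ gives (1).

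Using $W+D^2Q^2=2DQ(1+\psi^2)-\rho D$, we find

$$k-\frac{k^2}{2D}-m=\frac{k\psi^2}W\Big[(1-t)(1+\psi^2)+\frac{t\rho}{2Q}\Big].$$

Rule (3) has $k'=-kH/D$, so $\tilde m=m$. Equation (4) follows from $F(k,\tilde m)-V(k)=2W(\tilde m-m)^2/D$. ∎

### Proof of Proposition 2

Proposition 1 gives sufficiency. For necessity, suppose that a rule attains $(u(\kappa),v)$. Define

$$\phi(s)=\frac kd+\frac{k_E-k}D\cdot\frac{1+\ell D}{1+\ell d},\qquad\Theta_0(s)=\frac{s\phi(s)}{1-\phi(s)}.$$

The function $\phi$ is positive and increasing on $[0,\rho]$, and $\phi(\rho)=\psi^2/(\psi^2+\rho)<1$. Hence $\Theta_0$ is a profile. For this profile $\Theta_0=dq\phi$ and $a=q\phi$, so

$$\frac{\ell\Theta_0+a-kqs/d}q=(1+\ell d)\phi-\frac{ks}d=k(1+\ell)+\frac{(k_E-k)(1+\ell D)}D.$$

The right side is constant, which means that $\nu=0$ in Lemma A.4.

Next, solve $\partial_\tau\Theta_\tau(s)=\Upsilon(s,\Theta_\tau(s))$ for each $s$, starting from $\Theta_0$. The values at $s=0$ and $s=\rho$ stay fixed. For small $\tau$, the $\Theta_\tau$ therefore form a smooth family of profiles, with $\nu=O(\tau)$. Take the reduced rule given by Lemma A.5.

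Since $\partial_\tau p=\dot p$, the derivative in $\tau$ of the log prior density is $T\Pi$. Thus

$$T\,\mathbb E_\tau[\mathcal U\Pi]=\frac{\mathrm d}{\mathrm d\tau}\mathbb E_\tau\,\mathcal U.$$

By Lemma A.5, $\mathbb E_\tau\,\mathcal U$ stays within some positive $\epsilon_T\to0$ of a constant. The mean value theorem gives $\tau_T\in[0,\sqrt{\epsilon_T}]$ at which this derivative is at most $2\sqrt{\epsilon_T}$ in absolute value.

Work under the prior at $\tau_T$. There $\nu\to0$, and (A1) gives $\mathbb E\,\mathcal U_0\to k\psi^2-k^2Q/2$. Condition (6) makes

$$B\Delta^2-k\ell\varpi|\Delta||y_\perp|+\frac\Lambda2|y_\perp|^2$$

nonnegative. Since $\Delta$ and $y_\perp$ have bounded moments, (A9) yields $\mathbb E\Phi\ge V(k)-o(1)$. Lemmas A.3 and A.5 now give

$$V(k)-o(1)\le T\,\mathbb E[\mathcal U\mathcal S]\le\gamma\sqrt{vV(k)}+o(1).$$

As $V(k)\ge G(k)>0$, we conclude that $v\ge V(k)/\gamma^2$. ∎

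### Proof of Corollary 1

The condition on $t$ is equivalent to $B_0\ge0$, so $2\Lambda B\ge\Lambda^2/Q$. Also $c_0\ge k$ and $Q\varpi^2=\rho\psi^2(1+\psi^2)/D\le1$. Hence $k^2\ell^2\varpi^2\le\Lambda^2/Q$. ∎

### Proof of Proposition 3

We have $\omega=2W/[(\psi^2+\rho)(2+t\psi^2)]>1$, and $\psi^4\le\rho$ gives $\omega<2$. Also $k<1$. Set $s=1-d(q)$ and $\Theta=(1+q)d(q)-1$. Then

$$\frac{\mathrm ds}{\mathrm dq}=\frac{2-\omega+\omega(1-k)q}{(1+q)^3}>0,\qquad\frac{\mathrm d\Theta}{\mathrm dq}=\frac{\omega-1+\omega kq+\omega kq^2/2}{(1+q)^2}>0.$$

The definition of $m$ gives $d(Q)=D$. As $q$ runs from $0$ to $Q$, the pair $(s,\Theta)$ therefore runs from $(0,0)$ to $(\rho,\psi^2)$ and defines a profile with $q=(\Theta+s)/d$.

For this profile $\Upsilon(s,\Theta(s))\equiv0$, so $\Pi=0$. Changing variables from $s$ to $q$ shows that the $\nu$ of Lemma A.4 is the $\nu$ of Section 5.2.

Take the reduced rule given by Lemma A.5. The term of (A9) that contains $\mathcal U_0$ has expectation at least $-o(1)$. The hypotheses imply $B>0$, and minimizing the second line of (A9) over $|\Delta|$ and then $|y_\perp|$ gives $-\delta V(k)$. Lemmas A.3 and A.5 yield

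$$(1-\delta)V(k)\le\gamma\sqrt{vV(k)},$$

which is (7). ∎
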